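# Discount-Free Error Bounds for Projected Linear Equations with a Designed Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean square error of a projected equation whose basis is chosen for a given matrix $A$ and a given distribution of right-hand sides. The standard bound exceeds the error of the best $k$-dimensional projection by a factor $1/(1-\alpha^2)$, where $\alpha$ is the discount factor. We show that this factor can be avoided. Suppose $I-A$ has a positive definite symmetric part, as in on-policy evaluation in Markovian decision processes (MDP). Then the ridge-regularized projected equation comes within a factor 2 of the best $k$-dimensional projection with $O(k\log^2(e/\eta))$ basis functions, where $\eta>0$ is the relative error of that projection. It also attains every algebraic rate of best approximation, with a constant that depends only on the exponent. Both results hold, with larger constants, for the ordinary projected equation with $m$ basis functions, provided that $\|A\|_\xi\le\alpha<1$, $\operatorname{tr}A\le n/2$, and the number of states $n$ is at least $50m/(1-\alpha)$. Order $k\log(1/\eta)$ basis functions can be necessary, even for reversible chains. Our bases are built from $A$ and the second moments of the solution, not by simulation.

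## 1 Introduction

Let $A$ be an $n\times n$ matrix, and let $x^*$ and $\bar x$ solve

$$x=Ax+b,\qquad x=\Pi(Ax+b),\tag{1}$$

respectively. Here $\Pi$ is the projection on a subspace $S$ in the norm $\|x\|_\xi=(x'\Xi x)^{1/2}$, and $\Xi$ is the diagonal matrix of positive weights $\xi$. In MDP, $x^*$ is the cost function of a policy and $\bar x$ is the limit of a temporal difference (TD) method. If the columns of $\Phi$ form a basis of $S$, then $\bar x=\Phi\theta$ with $\Phi'\Xi(I-A)\Phi\,\theta=\Phi'\Xi b$. A ridge term is often added to this system (see e.g., [6]). Absorbing its coefficient in the scale of $\Phi$, we write the regularized solution as

$$\hat x=\Phi\theta,\qquad \big(\Phi'\Xi(I-A)\Phi+I\big)\theta=\Phi'\Xi b.\tag{2}$$

When $\|A\|_\xi\le\alpha<1$, the classical error bound [15] is

$$\|x^*-\bar x\|_\xi^2\le\frac1{1-\alpha^2}\,\|x^*-\Pi x^*\|_\xi^2.\tag{3}$$

Yu and Bertsekas [16] replaced the factor in (3) by the smallest one that is valid for all $b$, given $(A,\xi,S)$; see also [12]. Later work showed that factors of this kind are unavoidable, in several observation models, for methods that use a *given* subspace [10, 1]. At the end of [16], the authors raise the question of changing the subspace itself. This affects both the baseline error $\|x^*-\Pi x^*\|_\xi$ and its amplification, and a subspace that is best for one can be very poor for the other.

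For a single $b$ the question is trivial, since $S$ can contain $x^*$. We therefore let one basis serve many right-hand sides, and take $b$ to be random with finite second moments. Define

$$\tau_m=\min_{\dim S\le m}\mathbb E\|x^*-\Pi x^*\|_\xi^2,\qquad \mathcal E_m=\inf_{\dim S\le m}\mathbb E\|x^*-\bar x\|_\xi^2,\qquad \hat{\mathcal E}_m=\inf_{\Phi\in\mathbb R^{n\times m}}\mathbb E\|x^*-\hat x\|_\xi^2.$$

Thus $\tau_m$ is the error of projection on the first $m$ principal components of $x^*$, and $\tau_0=\mathbb E\|x^*\|_\xi^2$. Both $\mathcal E_m$ and $\hat{\mathcal E}_m$ are at least $\tau_m$. To our knowledge, the best published upper bound in terms of $\tau_m$ and $\alpha$ is $\mathcal E_m\le\tau_m/(1-\alpha^2)$, from (3). We ask whether the discount factor has to appear.

Our results have the general form

$$\hat{\mathcal E}_m\le 2\tau_k\quad\text{for}\quad m=O\big(k\log^2(e\tau_0/\tau_k)\big).\tag{4}$$

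They hold whenever $I-A$ has a positive definite symmetric part, and the logarithm disappears when $\tau_k$ decays at an algebraic rate. For contractions on a sufficiently large state space, under a trace condition, they carry over to $\mathcal E_m$ with larger constants. We also show that one logarithm in (4) is necessary.

Earlier work on the choice of a basis for TD includes gradient-based adaptation [9], features generated from Bellman errors [11], and the study of invariant and singular subspaces of the transition matrix [5, 7]. We know of no comparison with $\tau_k$ in this work that is uniform in $\alpha$ for general chains and distributions of $b$.

Our starting point comes from low-rank approximation. One step of adaptive column sampling [4], or of randomly pivoted Cholesky factorization [3], reduces the trace of a residual covariance $\Sigma$ by $\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma$ on average. Such a step is free to use the best reconstruction from what it observes. A projected equation lacks this freedom, because one vector determines both what is observed and what is reconstructed. We prove that two regularized basis vectors nevertheless achieve a fixed fraction of the same reduction, for every $I-A$ with positive definite symmetric part.

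Section 2 contains the theorems and their proofs. Section 3 applies them to MDP and derives bounds for randomized bases that hold for every $b$.

## 2 Main Results

We use two assumptions. The second, which involves the number $m$ of basis functions, implies the first.

**Assumption 1.** $x'\Xi(I-A)x>0$ for all $x\ne0$.

**Assumption 2.** $\|A\|_\xi\le\alpha<1$, $\ \operatorname{tr}A\le n/2$, and $n\ge 50m/(1-\alpha)$.

Under Assumption 1, Eqs. (1) and (2) have unique solutions for every $S$ and $\Phi$. Below, $c$ and $C$ denote positive absolute constants whose values may change from place to place.

**Theorem 1.** *Let Assumption 1 hold. Let $k\ge1$, $\epsilon\in(0,1]$, and $\tau>0$ with $\tau_k\le\tau\le\tau_0$. There is a matrix $\Phi$ with at most*

$$C\epsilon^{-3}\,k\log^2\!\big(e\tau_0/(\epsilon\tau)\big)$$

*columns for which $\mathbb E\|x^*-\hat x\|_\xi^2\le(1+\epsilon)\tau$.*

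The proof adds two basis vectors at a time. Progress is measured by a log-determinant of the error covariance, which depends on $A$ only through that covariance.

**Theorem 2.** *Let $k$ and $\tau$ be as in Theorem 1, and let Assumption 2 hold with $m=\lceil Ck\log^2(e\tau_0/\tau)\rceil$. There is a subspace $S$ of dimension at most $m$ for which $\mathbb E\|x^*-\bar x\|_\xi^2\le200\,\tau$.*

Here we reproduce the ridge term by perturbing the basis in directions that are almost unrelated to the error. The conditions on $n$ and $\operatorname{tr}A$ are used only to find these directions.

**Theorem 3.** *Let $s>0$, and suppose that $\tau_k\le K(k+1)^{-s}$ for $0\le k\le m$. Under Assumption 1,*

$$\hat{\mathcal E}_m\le C_sK(m+1)^{-s},$$

*where $C_s$ depends only on $s$. Under Assumption 2, the same bound holds for $\mathcal E_m$.*

So when $\tau_k$ has exact order $k^{-s}$, the errors in Theorem 3 have the same order as $\tau_m$, with the same number of basis functions. Without information on the decay, no bounded multiple of $k$ basis functions is enough.

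**Theorem 4.** *Let $K\ge1$, $k\ge1$, and $J\ge2$. There is an $\alpha<1$ with the following property. For all large even $n$, there are a symmetric irreducible stochastic matrix $P$ with $\operatorname{tr}P\le n/2$ and a Gaussian $b$ such that, for $A=\alpha P$ and uniform $\xi$,*

$$0<\tau_0\le(64K)^{J+2}\tau_k,\qquad \min\{\mathcal E_m,\hat{\mathcal E}_m\}\ge K\tau_k\quad\text{for all } m\le kJ/2.$$

*In particular, an error below $K\tau_k$ requires $m>k\log(\tau_0/\tau_k)\big/\big(4\log(64K)\big)$.*

### 2.1 The Key Lemma

After a change of coordinates we may assume $\Xi=I$, and we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Let $L=I-A$. We call a matrix $L$ *monotone* if $\langle Lx,x\rangle>0$ for all $x\neq0$. For a symmetric matrix $\Sigma\succeq0$ we write $\|x\|_\Sigma=\|\Sigma^{1/2}x\|$, and $\|\cdot\|_F$ is the Frobenius norm.

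Equation (2) says that $\theta=\Phi'L(x^*-\hat x)$. Hence

$$x^*-\hat x=E_Dx^*,\qquad E_D=(I+DL)^{-1},\qquad D=\Phi\Phi'.\tag{5}$$

The inverse exists because $x+DLx=0$ implies $\langle Lx,x\rangle\le0$. Choosing $m$ basis vectors thus amounts to choosing a symmetric $D\succeq0$ of rank at most $m$.

We need three lemmas. The first shows that the problem keeps its form when basis vectors are added or the error norm is changed.

**Lemma 1.** *Let $L$ be monotone, and let $D,D_1\succeq0$ and $W\succ0$ be symmetric.*

*(a) The matrix $L_D=L+L'DL$ is monotone, and $(I+D_1L_D)^{-1}E_D=E_{D+D_2}$, where $D_2=(I+DL)D_1(I+DL)'$.*

*(b) The matrix $\tilde L=W^{-1/2}LW^{-1/2}$ is monotone, and $W^{1/2}E_DW^{-1/2}=(I+\tilde D\tilde L)^{-1}$, where $\tilde D=W^{1/2}DW^{1/2}$.*

*Proof.* Monotonicity is clear in both cases. Part (a) follows from $(I+DL)(I+D_1L_D)=I+(D+D_2)L$, and part (b) is a direct multiplication. $\square$

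The second lemma decomposes a vector into time scales. For $r>0$ define the commuting real matrices

$$R_r=r(rI+L')^{-1},\qquad Z_r=2R_r-I,\qquad \varphi_r=(rL')^{1/2}(rI+L')^{-1},\qquad \psi_r=\varphi_r^2=R_r(I-R_r),$$

using the principal square root. By monotonicity $Z_r$ has norm at most 1, and therefore so do $R_r$ and $I-R_r$. We also have

$$L'R_r=r(I-R_r),\qquad r\,\frac{dR_r}{dr}=\psi_r,\qquad \lim_{r\to0}R_r=0,\qquad\lim_{r\to\infty}R_r=I.\tag{6}$$

The following estimates are standard in the functional calculus of accretive operators (cf. [8]). All integrals in $r$ are over $(0,\infty)$.

**Lemma 2.** *We have $\|\varphi_r\|\le1$, $\ \|\varphi_r\varphi_\rho\|\le\min(r/\rho,\rho/r)^{1/2}$, and $\int\psi_r^2\,dr/r=I/6$. For every $n\times n$ matrix $X$,*

$$\int\|\varphi_rX\|_F^2\,\frac{dr}r\le2\|X\|_F^2,\qquad\int\|X\varphi_r\|_F^2\,\frac{dr}r\le2\|X\|_F^2.\tag{7}$$

*Proof.* By Sz.-Nagy's dilation theorem [14], the nonnegative powers of the contraction $Z_1$ are compressions of the powers of a unitary operator. Apply the spectral theorem to that operator. For each $z$ we obtain a positive measure $\nu$ on $\mathbb R\cup\{\infty\}$, of mass $\|z\|^2$, such that

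$$\|f(L')z\|^2\le\int|f(i\omega)|^2\,d\nu(\omega)$$

for every $f$ that is holomorphic in the open right half-plane and continuous on its closure, including $\infty$.

The function $f$ that defines $\varphi_r$ satisfies

$$|f(i\omega)|^2=\frac{r|\omega|}{r^2+\omega^2}\le\min\Big(\frac{|\omega|}r,\frac r{|\omega|}\Big).$$

This gives the two norm bounds. The integral of $|f(i\omega)|^2$ against $dr/r$ is at most $\pi/2$, which gives the first inequality in (7). The second follows by exchanging $L$ and $L'$. Finally, (6) gives $r\frac{d}{dr}(3R_r^2-2R_r^3)=6\psi_r^2$. $\square$

**Lemma 3.** *For every monotone $L$ and every nonzero symmetric $\Sigma\succeq0$, there is a symmetric $D\succeq0$ of rank at most 2 such that*

$$\operatorname{tr}(E_D\Sigma E_D')\le\operatorname{tr}\Sigma-c\,\frac{\operatorname{tr}\Sigma^2}{\operatorname{tr}\Sigma}.$$

*Proof.* Let $g\ge0$ be the supremum of $\operatorname{tr}\Sigma-\operatorname{tr}(E_D\Sigma E_D')$ over all such $D$. It suffices to prove that $\operatorname{tr}\Sigma^2\le Cg\operatorname{tr}\Sigma$.

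*Step 1: a single vector.* We claim that for every $v$,

$$\langle v,\Sigma L'v\rangle\le\sqrt g\,\|v\|\,\|L'v\|_\Sigma+g\,\langle v,L'v\rangle.\tag{8}$$

Denote the left side by $a$, and suppose $a>0$. Put $p=\langle v,L'v\rangle$ and $u=\|v\|\,\|L'v\|_\Sigma$. As $D$ ranges over the positive multiples of $vv'$, we have $E_D=I-\gamma\,vv'L$ with $\gamma$ ranging over $(0,1/p)$. Hence $2\gamma a-\gamma^2u^2\le g$ for $0<\gamma\le1/p$. If $a/u^2\le1/p$, the choice $\gamma=a/u^2$ gives $a\le\sqrt g\,u$. Otherwise $\gamma=1/p$ gives $a\le gp$. This proves (8).

*Step 2: a single time scale.* We claim that

$$\beta:=\sup_{r>0}\|\Sigma^{1/2}\varphi_r\|^2\le Cg.\tag{9}$$

The idea is that if no single vector helps, then $\Sigma$ has substantial mass on a plane that is nearly invariant under $L'$.

Scale $\Sigma$ so that $\beta=1$. Then $\|\varphi_rx\|_\Sigma\le\|x\|$ for all $r$ and all real or complex $x$. We may assume $g\le1$. By Lemma 2,

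$$\varphi_\rho=6\int\varphi_r^3\,(\varphi_r\varphi_\rho)\,\frac{dr}r,\qquad\int\|\varphi_r\varphi_\rho\|\,\frac{dr}r\le4.$$

So there are an $r>0$ and a real unit vector $z$ with $\|\varphi_r\psi_rz\|_\Sigma\ge c_0:=1/25$. Fix them, and omit the subscript $r$.

Let $w_j=\varphi\psi Z^jz$. Then $\|w_j\|\le1$ and $\|(I-R)w_j\|_\Sigma\le1$. Applying (8) to $v=Rw_j$ and using (6), we get

$$\|w_j\|_\Sigma^2-\|w_{j+1}\|_\Sigma^2=4\langle Rw_j,\Sigma(I-R)w_j\rangle\le8\sqrt g.$$

Let $N$ be a large absolute integer, fixed below. If $8N\sqrt g>c_0^2/2$, then (9) holds. Assume the contrary, so that $\|w_j\|_\Sigma^2\ge c_0^2/2$ for $0\le j<N$.

For complex $\zeta$ with $|\zeta|=1$, set $y_\zeta=N^{-1/2}\sum_{j<N}\zeta^{-j}Z^jz$. Telescoping gives $\|(Z-\zeta I)y_\zeta\|\le2/\sqrt N$. Over the unit circle, the mean of $\|y_\zeta\|^2$ is at most 1 and the mean of $\|\varphi\psi y_\zeta\|_\Sigma^2$ is at least $c_0^2/2$. Hence some $\zeta$ satisfies

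$$\|y_\zeta\|^2\ge\|\varphi\psi y_\zeta\|_\Sigma^2\ge\tfrac14c_0^2\,(1+\|y_\zeta\|^2).$$

Normalizing $y_\zeta$, we obtain a unit vector $y$ with

$$\|\varphi\psi y\|_\Sigma\ge c_0/2,\qquad\|(Z-\zeta I)y\|\le\delta:=4/(c_0\sqrt N).$$

Put $w=\varphi y$. In both $\|\cdot\|$ and $\|\cdot\|_\Sigma$, the size of $w$ is at most 1 and the size of $(Z-\zeta I)w$ is at most $\delta$. Since $\psi=(I-Z^2)/4$, we have $\|\psi w-\frac14(1-\zeta^2)w\|_\Sigma\le\delta/2$. For $\delta\le c_0/2$ it follows that $|1-\zeta^2|\,\|w\|_\Sigma\ge c_0$. Also $\|w\|\ge\|\psi y\|\ge\|\varphi\psi y\|_\Sigma$. Therefore

$$|1-\zeta^2|\ge c_0,\qquad\|w\|_\Sigma\ge c_0/2,\qquad\|w\|\ge c_0/2.\tag{10}$$

Let $U$ be the real $n\times2$ matrix with columns $\operatorname{Re}w$ and $\operatorname{Im}w$, and let $G=U'U$. Then $ZU=U\Omega+\Delta$, where $\Omega$ is the plane rotation representing multiplication by $\zeta$, and $\|\Delta\|_F,\|\Sigma^{1/2}\Delta\|_F\le\delta$. In the rest of this step, the constants in $O(\delta)$ are absolute.

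Because $\|Z\|\le1$, we have $\Omega'G\Omega\preceq G+O(\delta)I$. The matrices $\Omega'G\Omega$ and $G$ have equal traces, so they differ by $O(\delta)$. Conjugation by $\Omega$ rotates the traceless part of $G$ through twice the angle of $\zeta$. By (10), this forces $G=\frac12\|w\|^2I+O(\delta)$, so $\|G^{-1}\|\le C$ when $\delta$ is small.

By (10) again, the inverses of $I\pm\Omega$ have norm at most $2/c_0$. Define

$$U_1=(I+Z)U(I+\Omega)^{-1}=U+\Delta(I+\Omega)^{-1},\qquad U_2=(I-Z)U(I-\Omega)^{-1}=U-\Delta(I-\Omega)^{-1}.$$

For $i,j\in\{1,2\}$ we have $U_i'U_j=G+O(\delta)$ and $U_i'\Sigma U_j=U'\Sigma U+O(\delta)$. By (6), $L'U_1$ and $U_2$ have the same range. So for $D=\gamma U_1U_1'$ and $\gamma\to\infty$, the matrix $I-E_D$ converges to $Q=U_1(U_2'U_1)^{-1}U_2'$. Using $G\preceq I$, we conclude that

$$g\ge2\operatorname{tr}(Q\Sigma)-\operatorname{tr}(Q\Sigma Q')=\operatorname{tr}(G^{-1}U'\Sigma U)+O(\delta)\ge c_0^2/4-O(\delta).$$

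Fix $N$ so large that the right side is at least $c_0^2/8$. This proves (9).

*Step 3: summing over time scales.* The function $\operatorname{tr}(\Sigma R_r\Sigma R_r')$ goes from 0 to $\operatorname{tr}\Sigma^2$ as $r$ goes from 0 to $\infty$. By (6) and the identity $R_r=R_r^2+\psi_r$,

$$\operatorname{tr}\Sigma^2=2\int\sum_i\Big(\langle R_r^2z_i,\Sigma\psi_rz_i\rangle+\|\psi_rz_i\|_\Sigma^2\Big)\frac{dr}r.\tag{11}$$

Here $z_i=\Sigma^{1/2}u_i$ for an orthonormal basis $(u_i)$. The sum does not depend on the basis, so for each $r$ we may use eigenvectors of $\Sigma^{1/2}\varphi_r'\varphi_r\Sigma^{1/2}$. The vectors $\varphi_rz_i$ are then orthogonal. Write $\varphi_rz_i=\|\varphi_rz_i\|f_i$ with $(f_i)$ orthonormal.

Since $L'R_r^2=r\psi_r$, inequality (8) gives

$$\langle R_r^2z_i,\Sigma\psi_rz_i\rangle\le\sqrt g\,\|z_i\|\,\|\psi_rz_i\|_\Sigma+g\,\langle R_r^2z_i,\psi_rz_i\rangle.$$

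We bound the three resulting sums. First, by the Cauchy–Schwarz inequality and the choice of basis,

$$\sum_i\|z_i\|\,\|\psi_rz_i\|_\Sigma=\sum_i\|z_i\|\,\|\varphi_rz_i\|\,\|\Sigma^{1/2}\varphi_rf_i\|\le\|\varphi_r\Sigma\|_F\,\|\Sigma^{1/2}\varphi_r\|_F.$$

By (7), the integral of the right side is at most $2(\operatorname{tr}\Sigma^2\operatorname{tr}\Sigma)^{1/2}$. Second,

$$\sum_i\langle R_r^2z_i,\psi_rz_i\rangle\le\sum_i\langle R_rz_i,\psi_rz_i\rangle=\frac r2\,\frac d{dr}\|R_r\Sigma^{1/2}\|_F^2,$$

and the right side integrates to $\frac12\operatorname{tr}\Sigma$. Third, $\sum_i\|\psi_rz_i\|_\Sigma^2\le\beta\|\varphi_r\Sigma^{1/2}\|_F^2$, which integrates to at most $2\beta\operatorname{tr}\Sigma$. Substituting in (11),

$$\operatorname{tr}\Sigma^2\le4\big(g\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^2\big)^{1/2}+(g+4\beta)\operatorname{tr}\Sigma.$$

Together with (9), this gives $\operatorname{tr}\Sigma^2\le Cg\operatorname{tr}\Sigma$. $\square$

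### 2.2 Proofs of the Upper Bounds

For a random vector $x$, let $\tau_k(x)$ be the sum of all but the $k$ largest eigenvalues of $\mathbb E\,xx'$. It equals the least mean square distance from $x$ to a subspace of dimension at most $k$, so $\tau_k=\tau_k(x^*)$.

**Proof of Theorem 1.** Let $\Lambda=\log(e\tau_0/(\epsilon\tau))$, $\mu=16\Lambda/\epsilon$, and $t=\tau/(k\mu)$. Define the concave function

$$\Psi(\Sigma)=\log\det(I+\Sigma/t)+k\log(\operatorname{tr}\Sigma/\tau).$$

Start with $D=0$, so that the second moment matrix of the error is $\Sigma=\mathbb E\,x^*x^{*\prime}$. Treating its $k$ largest eigenvalues separately from the others gives

$$\Psi(\Sigma)\le k\log(1+\mu\tau_0/\tau)+k\mu+k\log(\tau_0/\tau)\le k\mu(1+\epsilon/2).\tag{12}$$

In the last step we used that the two logarithms sum to at most $(3+\log32)\Lambda\le\epsilon\mu/2$.

Now suppose that the current error $E_Dx^*$ has second moment matrix $\Sigma$, with $\Psi(\Sigma)\le k\mu(1+\epsilon/2)$ and $\operatorname{tr}\Sigma>(1+\epsilon)\tau$. The gradient of $\Psi$ at $\Sigma$ is

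$$W=(tI+\Sigma)^{-1}+(k/\operatorname{tr}\Sigma)I.$$

Let $\sigma_j$ be the eigenvalues of $\Sigma$, and put $h_j=\sigma_j/(t+\sigma_j)$ and $p_j=\sigma_j/\operatorname{tr}\Sigma$. Then $\tilde\Sigma=W^{1/2}\Sigma W^{1/2}$ has eigenvalues $h_j+kp_j$. Since $h_j\le\log(1+\sigma_j/t)$, we have $\sum_jh_j\le k\mu(1+\epsilon/2)$. Consequently $\operatorname{tr}\tilde\Sigma\le2k\mu$, and

$$\operatorname{tr}\tilde\Sigma^2\ge4k\sum_jh_jp_j=4k\Big(1-\frac{t\sum_jh_j}{\operatorname{tr}\Sigma}\Big)\ge4k\Big(1-\frac{1+\epsilon/2}{1+\epsilon}\Big)\ge k\epsilon.$$

Apply Lemma 3 to $W^{-1/2}L_DW^{-1/2}$ and $\tilde\Sigma$. By Lemma 1, we can add to $D$ a positive semidefinite matrix of rank at most 2 so that the new second moment matrix $\Sigma_+$ satisfies

$$\operatorname{tr}\big(W(\Sigma_+-\Sigma)\big)\le-c\epsilon/\mu.$$

Either $\Sigma_+=0$, or concavity shows that $\Psi$ has decreased by at least $c\epsilon/\mu$.

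Repeat this step as long as $\operatorname{tr}\Sigma>(1+\epsilon)\tau$. During that time $\Psi$ is positive, so by (12) there are at most $Ck\mu^2/\epsilon$ steps. The final $D$ has rank at most $C\epsilon^{-3}k\Lambda^2$. $\square$

We prove Theorem 2 in a form that can be iterated.

**Proposition 1.** *Let $\|A\|\le\alpha<1$, and let $k,\tau,m$ be as in Theorem 2. Suppose that $\langle Lx,x\rangle\ge\|x\|^2/4$ on a subspace $X_0$ of dimension at least $6m/(1-\alpha)$. Then the conclusion of Theorem 2 holds.*

*Proof.* From $\|A\|\le\alpha$ we have $\|L\|\le2$ and

$$\langle Lx,x\rangle\ge(1-\alpha)\|x\|^2,\qquad\max\{\|Lx\|^2,\|L'x\|^2\}\le2\langle Lx,x\rangle.\tag{13}$$

*Step 1: a regularized solution with small coefficients.* Let $\Pi_0$ be the projection on the first $k$ principal components of $x^*$. Put $\rho=\tau/\tau_0$, $D_0=\Pi_0/\rho$, $e_0=E_{D_0}x^*$, and $x_0=x^*-e_0$. Then $\Pi_0Le_0=\rho x_0$, so

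$$\langle Le_0,e_0\rangle=\langle Le_0,x^*-\Pi_0x^*\rangle+\rho\langle x_0,x^*-x_0\rangle.$$

By (13), the first term on the right is at most $\frac12\langle Le_0,e_0\rangle+\|x^*-\Pi_0x^*\|^2$. The second is at most $\frac\rho2(\|x^*\|^2-\|x_0\|^2)$. Hence

$$\mathbb E\big[\langle Le_0,e_0\rangle+\rho\|x_0\|^2\big]\le2\tau_k+\rho\tau_0\le3\tau.\tag{14}$$

It follows that $\mathbb E\|e_0\|^2\le8\tau_0$. Also $\tau_k(e_0)\le\tau$, because $x_0$ lies in the range of $\Pi_0$.

Apply Theorem 1 with $\epsilon=1$ to the matrix $L_{D_0}$ and the random vector $e_0$; nothing is needed if $\mathbb E\|e_0\|^2\le\tau$. By Lemma 1(a), and with a suitable constant in the definition of $m$, there is an $n\times m$ matrix $\Phi$ with $D=\Phi\Phi'\succeq D_0$ such that $e=E_Dx^*$ satisfies $\mathbb E\|e\|^2\le2\tau$.

The coefficient vector $\theta=\Phi'Le$ satisfies $\|\Pi_0Le\|^2\le\rho\|\theta\|^2$, since $D\succeq D_0$. Therefore

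$$\|\theta\|^2=\langle Le,\,e_0+x_0-e\rangle\le\|e\|\,\|L'e_0\|+\sqrt\rho\,\|\theta\|\,\|x_0\|.$$

By (13), this implies $\|\theta\|^2\le\|e\|^2+2\langle Le_0,e_0\rangle+\rho\|x_0\|^2$. By (14), $\mathbb E\|\theta\|^2\le8\tau$.

*Step 2: removing the ridge term.* Let $\Gamma=\mathbb E(Le)(Le)'$, so that $\operatorname{tr}\Gamma\le8\tau$, and let $p=\lceil m/(1-\alpha)\rceil$. Choose nonzero vectors $y_1,\dots,y_m\in X_0$ successively, requiring that $y_j$ be orthogonal to

- the first $p$ eigenvectors of $\Gamma$, in order of decreasing eigenvalue;
- the columns of $L\Phi$ and $L'\Phi$;
- the vectors $Ly_i$ and $L'y_i$ for $i<j$.

There are fewer than $6m/(1-\alpha)$ constraints, so this is possible. Normalize so that $\langle Ly_j,y_j\rangle=1$, and let $Y$ be the matrix with columns $y_j$. Then

$$Y'LY=I,\qquad Y'L\Phi=\Phi'LY=0,\qquad Y'Y\preceq4I,\qquad\mathbb E\|Y'Le\|^2\le4m\,\frac{8\tau}p\le32(1-\alpha)\tau.$$

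Let $S$ be the range of $\Phi+Y$. The ordinary projected equation in this basis has matrix $\Phi'L\Phi+I$. Its right-hand side is $\Phi'Lx^*+Y'Le$, because $x^*-e$ lies in the range of $\Phi$. Its solution is therefore $\theta+\vartheta$, where $(\Phi'L\Phi+I)\vartheta=Y'Le$. In particular $\|\vartheta\|\le\|Y'Le\|$. The vector $u=(\Phi+Y)\vartheta$ satisfies

$$(1-\alpha)\|u\|^2\le\langle Lu,u\rangle=\langle\vartheta,Y'Le\rangle\le\|Y'Le\|^2.$$

Since $x^*-\bar x=e-Y\theta-u$, we obtain $\mathbb E\|x^*-\bar x\|^2\le3(2+32+32)\tau\le200\tau$. $\square$

**Proof of Theorem 2.** The eigenvalues of $(L+L')/2$ lie in $[0,2]$, and their sum is at least $n/2$. So at least $n/7$ of them are at least $1/4$. Let $X_0$ be the span of the corresponding eigenvectors. Its dimension is at least $7m/(1-\alpha)$, and Proposition 1 applies. $\square$

**Proof of Theorem 3.** We work in stages, each of which reduces the error by only a bounded factor. We first check that a second basis can be applied to the error left by a first one. For the regularized equation this is Lemma 1(a).

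For the ordinary equation, let $e$ be the error for a subspace $S_1$. It lies in $X_1=\{x: Lx\perp S_1\}$, which is a complement of $S_1$. For $S_2\subset X_1$, the error for $S_1+S_2$ is $e-u$, where $u\in S_2$ is determined by $L(e-u)\perp S_2$. This is the projected equation on $S_2$ for the compression of $A$ to $X_1$, with solution vector $e$. The compression has norm at most $\alpha$. If $\dim S_1\le m$, then with $X_0$ as in the preceding proof, $\dim(X_0\cap X_1)\ge6m/(1-\alpha)$. So Proposition 1 applies in $X_1$ whenever it calls for at most $m$ vectors.

In either case, if $l$ basis vectors have been used, then $x^*-e$ lies in their span, and hence $\tau_{k+l}(e)\le\tau_k$.

Let $N\ge2$ be an integer, chosen below. We show that whenever $N^{i+1}\le m$, a mean square error of at most $200KN^{-is}$ is attained with at most $N^{i+1}$ vectors. For $i=0$ the empty basis suffices.

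Suppose the claim holds for $i$, with error $e$, and that $N^{i+2}\le m$. Put $k=2N^{i+1}$ and $\tau=KN^{-(i+1)s}$. Then $\tau_k(e)\le\tau$ and $\mathbb E\|e\|^2\le200N^s\tau$. Unless the mean square error is already at most $\tau$, apply Theorem 1 with $\epsilon=1$, or Proposition 1, to $e$. The mean square error becomes at most $200\tau$, and the total number of vectors is at most

$$N^{i+1}\big(1+C\log^2(200eN^s)\big).$$

This is at most $N^{i+2}$ if $N$ is large enough in terms of $s$, which completes the induction.

Finally, choose $i$ with $N^{i+1}\le m<N^{i+2}$, or use the empty basis if $m<N$. The theorem follows with $C_s=200N^{2s}$. $\square$

### 2.3 Proof of the Lower Bound

**Proof of Theorem 4.** Let $q=8\sqrt K$. Group the states in pairs, and let $P_0$ exchange the two states of pair $i$ with probability $p_i$. Let $P$ follow $P_0$ with probability $\alpha$ and otherwise jump to a uniformly chosen state. Choose $\alpha<1$ with $1-\alpha^2\le q^{-2J}$.

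The vector with entries $\pm1$ on pair $i$ and 0 elsewhere is an eigenvector of $L=I-\alpha P$, with eigenvalue $1-\alpha^2(1-2p_i)$. We can therefore choose the $p_i$ of $Jk$ pairs so that $L=q^{-2j}I$ on mutually orthogonal $k$-dimensional subspaces $X_j$, $j=1,\dots,J$. For the other pairs take $p_i=1$. Then $\operatorname{tr}P\le2Jk+1\le n/2$ for large $n$.

Identify each $X_j$ isometrically with $\mathbb R^k$. Let $z,w_1,\dots,w_J$ be independent standard Gaussian vectors in $\mathbb R^k$. Let $x^*$ have component $q^{j+1}z+w_j$ in $X_j$ and no other component, and set $b=Lx^*$. Then

$$\tau_k=(J-1)k,\qquad\tau_0=Jk+k\sum_{j=1}^Jq^{2j+2}\le q^{2J+4}\tau_k.$$

With $m$ basis vectors, the approximate solution is $L^{-1/2}HL^{1/2}x^*$, where

$$H=L^{1/2}\Phi(\Phi'L\Phi+\gamma I)^{-1}\Phi'L^{1/2}.$$

Here $\gamma=0$ for the ordinary equation and $\gamma=1$ for the regularized one. In both cases $H$ is symmetric, $0\preceq H\preceq I$, and $\operatorname{tr}H\le m$. Let $H_{ij}$ be its block from $X_j$ to $X_i$. The component of the error in $X_i$ is

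$$q^{i+1}\Big(I-\sum_jH_{ij}\Big)z+w_i-\sum_jq^{i-j}H_{ij}w_j.$$

Suppose the mean square error is at most $K\tau_k\le KJk$. By independence,

$$\sum_i\Big\|I-\sum_jH_{ij}\Big\|_F^2\le\frac{KJk}{q^2},\qquad\sum_{i>j}q^{2(i-j)}\|H_{ij}\|_F^2\le KJk.$$

The second inequality, the symmetry of $H$, and the Cauchy–Schwarz inequality give

$$\sum_i\Big\|\sum_{j\ne i}H_{ij}\Big\|_F^2\le\frac2{q^2-1}\sum_{i\ne j}q^{2|i-j|}\|H_{ij}\|_F^2\le\frac{4KJk}{q^2-1}.$$

Hence

$$\sum_i\|I-H_{ii}\|_F^2\le KJk\Big(\frac2{q^2}+\frac8{q^2-1}\Big)<\frac{Jk}4.$$

It follows that $\sum_i\operatorname{tr}(I-H_{ii})<Jk/2$, so $m\ge\sum_i\operatorname{tr}H_{ii}>Jk/2$. The last statement of the theorem follows from $J/2\ge(J+2)/4$. $\square$

### 2.4 Comparison of Error Bounds

The improvement over (3) cannot be obtained by a finer analysis of the principal components.

*Example 1.* Let $A=\alpha P$, where $P$ is the two-state chain with all transition probabilities $1/2$. In an orthonormal eigenbasis, $L=\operatorname{diag}(\delta,1)$ with $\delta=1-\alpha$. Suppose the first principal component of $x^*$ is parallel to $(1,\sqrt\delta)$, and let $S$ be its span. A direct calculation gives

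$$\mathbb E\|x^*-\bar x\|_\xi^2=\frac{(1+\delta)^2}{4\delta}\,\tau_1.$$

So the subspace with the least baseline error can have amplification of the same order as in (3). $\square$

The sharp bound of [16] describes a fixed subspace under its worst right-hand side. Our bounds concern the total error of a designed basis. They do not assert that its worst case amplification ratio is small.

Suppose that $\tau_k$ has order $k^{-s}$. To guarantee a mean square error $\tau$, the bound (3) calls for order $((1-\alpha)\tau)^{-1/s}$ basis functions. Under its assumptions, Theorem 3 calls for order $\tau^{-1/s}$, which is necessary even if $x^*$ is known exactly.

Theorem 3 resembles the rate comparisons for reduced basis methods in [2]. Those compare the distance to a greedily chosen subspace with the Kolmogorov width. Passing from that distance to the Galerkin error costs the continuity and coercivity constants of the operator, and Theorem 3 has no such cost. On the other hand, we treat a single operator, whereas reduced basis methods treat parametric families.

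## 3 Applications

### 3.1 Cost Function Approximation for MDP

Let $P$ be the transition matrix of a policy, and let the per-stage cost vector be random.

**Discounted Problems.** Let $P$ be irreducible with invariant distribution $\xi$, and let $A=\alpha P$. Then $\|A\|_\xi\le\alpha$, so Theorem 1 and the first part of Theorem 3 apply without further conditions. Neither reversibility nor rapid mixing is needed. The same is true for the multistep equation of TD($\lambda$).

For unregularized TD(0), Assumption 2 holds if the average probability of a self-transition is at most $1/2$ and $n\ge50m/(1-\alpha)$. It can also be arranged for any chain, by attaching to the state an independent label drawn uniformly from a large set at each step. This multiplies $n$ and leaves $\|A\|_\xi$, $\operatorname{tr}A$, and the numbers $\tau_k$ unchanged. The basis functions then depend on the label, so they are noisy features of the original state.

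**Average Cost and Stochastic Shortest Path Problems.** For an irreducible chain, $I-P$ is monotone on the subspace of vectors with zero mean under $\xi$. The results for the regularized equation therefore apply to the differential cost, with constants that do not involve the spectral gap. They also apply when $P$ is substochastic, $\xi'P\le\xi'$, and $I-P$ is invertible. In that case $\|P\|_\xi\le1$, and $x'\Xi(I-P)x=0$ would force $Px=x$.

**Other Error Norms.** One may wish to sample from $\xi$ but measure the error with different weights, for example to emphasize rarely visited states. By Lemma 1(b), the results for the regularized equation hold in every Euclidean norm, with the $\tau_k$ computed in that norm. Equation (2) is unchanged, and no ratio between the two sets of weights appears.

### 3.2 General Systems and Arbitrary Right-Hand Sides

Assumption 1 covers every system $Lx=b$ with $\Xi L+L'\Xi\succ0$, however nonsymmetric or ill-conditioned. If the basis is drawn at random, a distribution for $b$ is no longer needed.

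**Corollary 1.** *Let Assumption 1 hold. Let $\Pi_0$ be the projection on any subspace of dimension $k\ge1$, let $\eta\in(0,1]$, and let $m=\lceil Ck\log^2(e/\eta)\rceil$. There is a random $n\times m$ matrix $\Phi$ such that, for every fixed $b$,*

$$\mathbb E_\Phi\|x^*-\hat x\|_\xi^2\le3\big(\|x^*-\Pi_0x^*\|_\xi^2+\eta^2\|x^*\|_\xi^2\big).$$

*Under Assumption 2, the same holds for $\bar x$ and a random subspace of dimension at most $m$, with 201 in place of 3.*

*Proof.* Again take $\Xi=I$. Let $\mathcal K$ be the ellipsoid $\|x-\Pi_0x\|^2+\eta^2\|x\|^2\le1$. Let $\mathcal A$ be the convex hull of $\{xx':x\in\mathcal K\}$, which is compact. Let $\mathcal B$ be the convex hull of the matrices $E_D'E_D$ with $D\succeq0$ of rank at most $m$.

Every $\Sigma\in\mathcal A$ is the second moment matrix of a random vector with $\tau_k\le1$ and $\tau_0\le\eta^{-2}$. Apply Theorem 1 with $\tau=\epsilon=1$, or take $D=0$ if $\tau_0\le1$. This gives $\inf_{G\in\mathcal B}\operatorname{tr}(G\Sigma)\le2$.

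For a bilinear function on two convex sets, one of which is compact, the infimum and supremum can be exchanged [13]. So some $G\in\mathcal B$ satisfies $x'Gx\le3$ on $\mathcal K$. The weights of this convex combination define the law of $\Phi$, and the bound follows by homogeneity. The second statement follows in the same way from Theorem 2. $\square$

The same argument applies to Theorem 3. Suppose that $x^*$ ranges over a compact set whose squared Kolmogorov widths are at most $K(k+1)^{-s}$. Under the assumptions of that theorem, a random basis of size $m$ then has expected squared error at most $2C_sK(m+1)^{-s}$ for every member of the set.

## 4 Discussion

The dependence of TD error on the discount factor is tied to the use of a fixed basis. Under Assumption 1, a designed basis for the regularized equation matches direct projection, at a cost in dimension that is constant for algebraic rates and polylogarithmic in the accuracy in general. Under Assumption 2, the ordinary equation does the same up to an absolute factor in the error.

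Several questions remain open. The upper and lower bounds on the dimension differ by one logarithm. We have not determined whether the conditions on $n$ and $\operatorname{tr}A$ can be dropped for the ordinary equation. Off-policy weights that violate Assumption 1 are not covered. Finally, our construction uses $n$-dimensional operations with $L$ and $L'$. It shows how accurate a basis can be, but not how to learn one, and it would be useful to know when the step of Lemma 3 can be carried out by simulation.
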